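# Synthetic Labels for Conformal Prediction in Growing Dimension

Claude

*Autonomous unpublished manuscript*

## From a Three-Resource Expansion to the Exact Minimax Error

### Abstract

Chen and Li (2026) expand the conditional-coverage error of prediction-powered conformal prediction in three resources: $n$ trusted labels, $N$ synthetic labels and $m$ calibration labels. Their theorem fixes the dimension $p$ of the threshold model and assumes that the learner is asymptotically linear. We prove a finite-sample version for the actual minimizer of their nonconvex objective. It yields the expansion whenever $p=o(\min\{n,N\})$, and we show that the expansion can fail at arbitrarily small fixed ratios $p/n$. We then show that its leading term can be beaten when $p$ grows. A stacked rule keeps finite-sample marginal coverage and exploits a fourth resource, the accuracy of the synthetic quantile's shape. For linear quantile models with a given labeler bias and label correlation, we find the minimax error among all threshold rules, including its leading constant. Given a consistent estimate of the boundary density, the stacked rule attains it without knowing the bias or the correlation, even when $p$ exceeds $n$.

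## 1 Introduction

Conformal prediction guarantees coverage on average over test inputs (Vovk et al., 2005). To make coverage more even across inputs, Rectified Conformal Prediction (RCP) learns a conditional quantile of the nonconformity score and then calibrates a scalar correction (Plassier et al., 2025). Learning this quantile consumes trusted labels, which are often in short supply.

Chen and Li (2026) add synthetic labels through a bias-corrected pinball risk. Their main theorem writes the resulting coverage error as a quadratic $L(\lambda)$ in the synthetic power $\lambda$, plus a calibration term. It leaves three questions open. The dimension is fixed, although label scarcity matters most for large models. A linear expansion of the learner is assumed, and is checked only for a one-step substitute. Finally, there is no lower bound to say whether another procedure could do better.

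We address all three. The expansion holds for the original learner in every sublinear dimension. Growing dimension also changes which procedure is best. Removing the labeler's bias costs variance of order $p/n$, whereas learning how much of that correction to apply is a problem of bounded dimension. A vanishing share of the trusted labels therefore suffices to trade bias against variance optimally.

**Contributions.**

- We prove the three-resource expansion in finite samples, for nonlinear and misspecified models, with an explicit remainder and no proportionality among sample sizes (Theorem 3.2). Its dimension range is sharp (Proposition 3.3).
- We give a marginally valid rule with error $O(\min\{p/n,\,B^2+p/N\}+1/m)$, where $B$ measures the labeler's bias. With a consistent density weight and $1\ll p\ll n$, it is also no worse to first order than the best power $\lambda$ (Theorem 3.4).
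- We determine the minimax error with its exact constant and show that this rule attains it (Theorem 3.5).

### 1.1 Related Works

**Conditional coverage.** Areces et al. (2024) and Isaev et al. (2026) give minimax rates for threshold calibration, up to constants and without synthetic labels. Wang et al. (2026) use side information to reduce the limiting covariance of score-quantile regression in fixed dimension. Density-weighted quantile regression goes back to Newey and Powell (1990), and Chen and Li (2025) use it for conditional coverage.

**Prediction-powered quantile learning.** The bias correction and its power tuning are due to Angelopoulos et al. (2023a,b). Chen and Chen (2000) correct an estimator by the difference of two surrogate fits, as we do, and Ji et al. (2025) construct efficient control variates. Takeishi et al. (2026) and Yu et al. (2026) derive limit laws for smoothed prediction-powered quantile regression. For ordinary, convex quantile regression, linearizations in growing dimension are known (He and Shao, 2000; Pan and Zhou, 2021). We treat the signed objective by combining chaining with the quadratic comparison of Pollard (1985).

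**Shrinkage and transfer.** Shrinking an unbiased estimator toward a biased one is classical (Green and Strawderman, 1991). Li and Ignatiadis (2025) apply this idea to many prediction-powered means, and theirs is the closest precedent for our second step. Related rate improvements appear in transfer learning (Li et al., 2022) and prediction-powered mean regression (Su et al., 2026). We select the combination by stacking (Breiman, 1996). Our lower bound follows Pinsker (1980), in the van Trees form of Belitser and Levit (1995). What is new here is the sharp constant for coverage loss with paired and pooled synthetic scores, and its attainment by a conformal rule.

## 2 Preliminaries and Problem Setting

**Synthetic supervision.** Fix a level $\tau\in(0,1)$ and a score $S=S(X,Y)$. Let $S^\dagger$ be the score of a synthetic label. We observe $n$ copies of $(X,S,S^\dagger)$, a pool of $N$ copies of $(X,S^\dagger)$, and $m$ calibration copies of $(X,S)$, all independent. The first two samples have empirical averages $P_n$ and $\widetilde P_N$. The conditional distribution functions of $S$ and $S^\dagger$ are $F_x$ and $F_x^\dagger$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_j$ for the $L_j(P_X)$ norm.

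**Threshold rules and RCP.** A threshold rule maps the data $\mathcal D$, including any randomization, to a function $\widehat t$. It predicts $\{y:S(x,y)\le\widehat t(x)\}$. Its coverage curve and mean squared conditional-coverage error are
$$\pi_{\mathcal D}(x)=F_x\{\widehat t(x)\},\qquad \operatorname{MSCE}=\|\pi_{\mathcal D}-\tau\|_2^2 .$$
RCP takes $\widehat t=q+\widehat\gamma$, where $\widehat\gamma$ is the $k$th smallest calibration residual $S-q(X)$ and $k=\lceil(m+1)\tau\rceil$. If every $F_x$ is continuous, then $U=\mathbb E_X\pi_{\mathcal D}(X)$ is $\operatorname{Beta}(k,m+1-k)$ and independent of $q$. When $k=m+1$, we set $\widehat\gamma=\infty$ and $U=1$. Put $\sigma^2_{m,\tau}=\mathbb E(U-\tau)^2$.

**The three-resource expansion.** For a family $\{q_\theta:\theta\in\Theta\subset\mathbb R^p\}$, define
$$\ell_\theta(x,s)=\{s-q_\theta(x)\}\{\tau-\mathbf 1(s<q_\theta(x))\},\qquad \mathcal R(\theta)=\mathbb E\ell_\theta(X,S).$$
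Only differences of risks are used, so the scores need no moments. The learner of Chen and Li (2026) is
$$\widehat\theta_\lambda\in\arg\min_{\theta\in\Theta}\Big[P_n\ell_\theta(X,S)+\lambda(\widetilde P_N-P_n)\ell_\theta(X,S^\dagger)\Big].\tag{1}$$

Let $\theta_0$ minimize $\mathcal R$ on $\Theta$, with Hessian $J$, threshold $q_0=q_{\theta_0}$ and gradient $d=\nabla q_{\theta_0}$. Choose $\gamma_0$ so that $\pi_0(x)=F_x\{q_0(x)+\gamma_0\}$ has mean $\tau$, and let $f_c(x)$ be the conditional density at $q_0(x)+\gamma_0$. In their notation,
$$d_c=d-\frac{\mathbb E(f_cd)}{\mathbb Ef_c},\qquad G_c=J^{-1}\mathbb E(f_c^2d_cd_c^\top)J^{-1},\qquad C_{\rm cal}=\frac{\mathbb Ef_c^2}{(\mathbb Ef_c)^2}.$$
Set $\xi=\{\mathbf 1(S\le q_0(X))-\tau\}d(X)$, and define $\xi^\dagger$ with $S^\dagger$ in place of $S$. Let $a,b,c$ be the traces of $G_c\operatorname{Var}(\xi)$, $G_c\operatorname{Cov}(\xi,\xi^\dagger)$ and $G_c\operatorname{Var}(\xi^\dagger)$, and put
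$$L(\lambda)=\frac{a-2b\lambda+c\lambda^2}{n}+\frac{c\lambda^2}{N}.$$
For fixed $p$, proportional $n$ and $m$, and an asymptotically linear learner, their theorem gives
$$\mathbb E\|\pi_{\mathcal D,\lambda}-\pi_0\|_2^2=L(\lambda)+C_{\rm cal}\sigma_{m,\tau}^2+o(n^{-1}+N^{-1}+m^{-1}).\tag{2}$$
Under exact specification, meaning $F_x\{q_0(x)\}\equiv\tau$, the left side is the expected MSCE.

## 3 Methodology and Theory

**Roadmap.** We first find the range of dimensions in which (2) holds. We then construct a rule with a smaller leading term, and finally prove a matching lower bound. Appendix A states the assumptions in terms of one constant $K$, and Appendix B contains the proofs. Unless stated otherwise, $C$ depends only on $K$ and $\tau$.

### 3.1 How far does the three-resource expansion reach?

Assumption A.1 asks for sub-Gaussian gradients, curvature of the population risk and regularity at the boundary. It concerns only the model and the population. The labeler needs only a marginal anti-concentration bound, so it may be a deterministic function of $X$. Define $n_*=\min\{n,N\}$ and
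$$\Delta_n=(p/n)^{3/4}\log^{3/2}(en/p),\qquad Z_\lambda=P_n\xi+\lambda(\widetilde P_N-P_n)\xi^\dagger .$$

**Proposition 3.1 (Linearization of the signed minimizer).** *Under Assumption A.1(i)–(iii), for $p\le n_*$ and any measurable choice of minimizers in (1),*
$$\Big(\mathbb E\sup_{|\lambda|\le K}|\widehat\theta_\lambda-\theta_0+J^{-1}Z_\lambda|^4\Big)^{1/4}\le C\Delta_{n_*}.$$

This supplies the learning hypothesis behind (2), although the objective is in general neither convex nor smooth.

**Theorem 3.2 (Finite-sample three-resource expansion).** *Under Assumption A.1, for all $p\le n_*$, $m\ge1$ and $|\lambda|\le K$, RCP applied to $q_{\widehat\theta_\lambda}$ satisfies*
$$\Big|\big(\mathbb E\|\pi_{\mathcal D,\lambda}-\pi_0\|_2^2\big)^{1/2}-\big(L(\lambda)+C_{\rm cal}\sigma_{m,\tau}^2\big)^{1/2}\Big|\le C\big(\Delta_{n_*}+m^{-1}\big).\tag{3}$$
*The same bound holds for the procedure variance $\mathbb E_X\operatorname{Var}_{\mathcal D}\pi_{\mathcal D,\lambda}(X)$, with $\operatorname{Var}(U)$ in place of $\sigma^2_{m,\tau}$.*

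The logarithm involves only $n_*/p$. Hence the expansion holds with remainder $o(p/n_*+1/m)$ whenever $p/n_*\to0$ and $m\to\infty$, however slowly. In the regime of (2), the remainder becomes $O(n^{-5/4}\log^{3/2}n)$. The range of dimensions cannot be enlarged.

**Proposition 3.3 (Failure in proportional dimension).** *Let $\tau=1/2$, $\lambda=0$ and $m\to\infty$. For every sufficiently small $\nu>0$, there are exactly specified linear models with $p/n\to\nu$, satisfying Assumption A.1 with $K$ depending only on $\nu$, such that*
$$L(0)+C_{\rm cal}\sigma^2_{m,\tau}\to\nu/4,\qquad\liminf\mathbb E\operatorname{MSCE}\ge\nu^{2/3}.$$

### 3.2 Can the leading term be reduced?

From now on $N\ge n$ and $q_\theta=\theta^\top d$, where the first coordinate of $d$ is one. Then $\gamma_0=0$, and we write $f=f_c$. Let $\omega(x)>0$ be a working estimate of $f$, fixed independently of the samples. The **stacked rule** has three steps.

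1. Compute $\widehat\theta_0$ and $\widehat\theta_1$ from (1). Also minimize the $\omega$-weighted pinball loss over $\Theta$ on the trusted scores, the paired synthetic scores and the pool. Call these three fits $\widehat\theta_\omega,\widehat\theta_\omega^\dagger,\widetilde\theta_\omega$.
2. Let $\mathcal S$ be the span of the five fits and the intercept vector $\mathbf e_1$. On $m$ further trusted pairs, minimize the weighted pinball loss over $\Theta\cap\mathcal S$, obtaining $\check\theta$.
3. Let $\widehat\gamma$ be the $k$th smallest calibration value of $\omega(X)\{S-q_{\check\theta}(X)\}$. Output $\widehat t=q_{\check\theta}+\widehat\gamma/\omega$.

Rescaling $\omega$ does not change the rule, so $f$ needs to be estimated only up to a constant factor.

Let $\theta^\dagger$ minimize the weighted synthetic risk, and set $q^\dagger=q_{\theta^\dagger}$. The labeler's **shape bias** and the error of the weight are
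$$B_P=\min_{\gamma\in\mathbb R}\|f(q^\dagger+\gamma-q_0)\|_2,\qquad\eta_P=\|\omega-f\|_2 .$$
Let $J_\omega$ and $J_\omega^\dagger$ be the Hessians of the weighted trusted and synthetic risks at $\theta_0$ and $\theta^\dagger$. Put $\chi=\mathbf 1(S\le q_0(X))-\tau$ and $\chi^\dagger=\mathbf 1(S^\dagger\le q^\dagger(X))-\tau$. Define the random functions
$$\psi(x)=f(x)d(x)^\top J_\omega^{-1}\omega(X)d(X)\chi,\qquad\psi^\dagger(x)=f(x)d(x)^\top(J^\dagger_\omega)^{-1}\omega(X)d(X)\chi^\dagger.$$
With $a_\omega=\mathbb E\|\psi\|_2^2$, $b_\omega=\mathbb E\langle\psi,\psi^\dagger\rangle$ and $c_\omega=\mathbb E\|\psi^\dagger\|_2^2$, set
$$L_\omega(s,\lambda)=(1-s)^2B_P^2+\frac{a_\omega s^2-2b_\omega s\lambda+c_\omega\lambda^2}{n}+\frac{c_\omega(1-s+\lambda)^2}{N}.\tag{4}$$
Here $s$ is the share of the labeler's bias that is removed. The slice $s=1$ has the form of $L(\lambda)$.

**Theorem 3.4 (Four-resource bound).** *The stacked rule has marginal coverage at least $\tau$ for every distribution. Under Assumption A.2, for every $p$,*
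$$\mathbb E\|\pi_{\mathcal D}-\pi_0\|_2^2\le C\Big(\min\Big\{\frac pn,\;B_P^2+\frac pN\Big\}+\frac1m\Big).\tag{5}$$
*If $p\le n$, then for every $\varepsilon\in(0,1]$,*
$$\mathbb E\|\pi_{\mathcal D}-\pi_0\|_2^2\le\min_{s\in[0,1],\,|\lambda|\le K}\min\{L(\lambda),L_\omega(s,\lambda)\}+C\Big\{(\varepsilon+\eta_P)\frac pn+\frac{\Delta_n^2}{\varepsilon}+\frac1{\varepsilon^3m}\Big\}.\tag{6}$$

Bound (5) allows a wrong weight. With an accurate labeler and a large pool, it is smaller than $p/n$ by a factor of up to order $p$.

For (6), suppose $1\ll p\ll n$ and $\eta_P\to0$. Take $m=\lceil n/\sqrt p\rceil$ and let $\varepsilon\to0$ slowly. The remainder is then $o(p/n)$, while stacking and calibration together use only $o(n)$ labels.

### 3.3 What is the smallest possible error?

Fix a design $(P_X,d,\omega,\Theta)$ satisfying Assumption A.3. Let $\mathcal P(B,\varrho,\eta)$ consist of the laws that satisfy Assumption A.2 and the following conditions.

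- Both quantile models are exact: $F_x\{q_0(x)\}=F^\dagger_x\{q^\dagger(x)\}=\tau$.
- The shape bias satisfies $B_P\le B$.
- $F^\dagger$ is regular at $q^\dagger$, in the sense of Appendix A, with density $f^\dagger$.
- Each of $\|\omega-f\|_2$, $\|\omega-f^\dagger\|_2$ and $\|\operatorname{Corr}(\chi,\chi^\dagger\mid X)-\varrho\|_2$ is at most $\eta$.

Put $v=p\tau(1-\tau)$, $V_1=(1-\varrho^2)v/n$ and $V_2=v/(n+N)$, and define
$$\mathcal M=\underbrace{V_1+\varrho^2V_2}_{L^\star}\;-\;\frac{\{V_1-\varrho(1-\varrho)V_2\}^2}{B^2+V_1+(1-\varrho)^2V_2}.\tag{7}$$

**Theorem 3.5 (Exact minimax error).** *Fix $\varrho\in[0,1)$ and $\eta>0$. Consider any sequence of designs and of $(n,N,p,B)$ with $N\ge n$, $B>0$, $\mathcal M\to0$ and $n\mathcal M\to\infty$.*

*(i) Every threshold rule based on $n$ trusted triples and $N$ pool observations satisfies*
$$\sup_{\mathcal P(B,\varrho,\eta)}\mathbb E\operatorname{MSCE}\ge\{1-o(1)\}\mathcal M .$$

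*(ii) Let $m=o(n)$ and $m\mathcal M\to\infty$. Run the stacked rule with $n-2m$ trusted triples in its first step. Then, with $C$ also depending on $\varrho$,*
$$\sup_{\mathcal P(B,\varrho,\eta)}\mathbb E\operatorname{MSCE}\le\{1+C\eta+o(1)\}\mathcal M .$$

The bounds use the same label budget and match as $\eta\downarrow0$. There is no separate condition on $p/n$. The single choice $m=\lceil n/\log n\rceil$ works whenever $n\mathcal M/\log n\to\infty$, so neither $B$ nor $\varrho$ is an input.

The term $L^\star$ is $\min_\lambda L(\lambda)$ evaluated at $a=c=v$ and $b=\varrho v$. By (7), this three-resource value is minimax to first order exactly when $nB^2/p\to\infty$.

For example, take $\varrho=0$, as for conditionally independent synthetic scores. Chen and Li (2026) show that such scores give (1) no first-order gain under exact specification. Yet for $N\gg n$, the ratio $\mathcal M/L^\star$ tends to $1/2$ when $B^2=v/n$, and to zero when $B^2\ll v/n$.

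## 4 Discussion

**Two uses of a labeler.** Correlation between trusted and synthetic labels makes the labeler's bias cheaper to estimate. Accuracy of the synthetic quantile reduces the need to estimate it. Formula (7) prices both.

**Limitations.** Our conditions replace the abstract hypotheses of Chen and Li (2026) and are not implied by them. Uniform sub-Gaussianity excludes indicators of many small groups, and curvature excludes overparameterized networks. The exact minimax constant requires a consistent density weight, nearly equal trusted and synthetic boundary densities, and nearly constant label correlation. We give no algorithm for globally minimizing (1), although (5) and Theorem 3.5 need only the three convex weighted fits. We report no experiments.

## 5 Conclusion

The three-resource expansion describes prediction-powered quantile learning throughout sublinear dimension and can fail beyond it. In growing dimension, partial bias correction lowers its leading term while preserving marginal coverage. On the classes of Section 3.3, the resulting error (7) is the best that any threshold rule can achieve.

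## Appendix A. Additional Theoretical Statements

Call $F$ **regular at a threshold $t$ with density $f$** if $0\le f\le K$ and
$$|F_x\{t(x)+z\}-F_x\{t(x)\}-f(x)z|\le Kz^2\qquad\text{for all }x,z.$$
A uniformly bounded and Lipschitz conditional density in a fixed neighborhood of $t(x)$ suffices.

**Assumption A.1 (Population regularity).**

(i) *Model.* The set $\Theta$ is compact and convex, has diameter at most $K$, and contains the ball of radius $1/K$ around $\theta_0$. The map $\theta\mapsto q_\theta(x)$ is twice continuously differentiable. For all $\theta\in\Theta$, unit vectors $u,u'$ and $j\ge1$,
$$\|u^\top\nabla q_\theta\|_j\le K\sqrt j,\qquad\|u^\top\nabla^2q_\theta\,u'\|_j\le Kj.$$

(ii) *Curvature.* We have $J\succeq I/K$ and $\mathcal R(\theta)-\mathcal R(\theta_0)\ge|\theta-\theta_0|^2/K$ on $\Theta$. For $|h|\le1/K$, the gradient exists and $|\nabla\mathcal R(\theta_0+h)-Jh|\le K|h|^2$.

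(iii) *Margins.* For $S'\in\{S,S^\dagger\}$ and $z>0$, $\Pr\{|S'-q_0(X)|\le z\}\le Kz$.

(iv) *Deployment.* Every $F_x$ is continuous, $F$ is regular at $q_0+\gamma_0$ with density $f_c$, and $\mathbb Ef_c\ge1/K$.

**Assumption A.2 (Stacking).** Assumption A.1 holds for a linear family with an intercept, and $1/K\le\omega\le K$. Either the trusted model is exactly specified or $\omega$ is constant. The set $\Theta$ contains the ball of radius $1/K$ around $\theta^\dagger$. The weighted synthetic risk satisfies (ii) at $\theta^\dagger$, and $S^\dagger$ satisfies (iii) at $q^\dagger$.

**Assumption A.3 (Design).** The first coordinate of $d$ is one. For a fixed $K_0$, we have $\|u^\top d\|_j\le K_0\sqrt j$ for unit $u$ and $j\ge1$, $\mathbb Edd^\top\succeq I/K_0$, $1/K_0\le\omega\le K_0$, and $\Theta=\{|\theta|\le K_0\}$. The constant $K$ is sufficiently large in terms of $K_0$ and $\tau$.

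**Lemma A.4 (Linear families).** *Suppose $q_\theta=\theta^\top d$ satisfies (i), $\theta_0$ is stationary, and every $F_x$ is continuous. If $F$ is regular at $q_0$ with density $f$ and $J=\mathbb E(fdd^\top)\succeq I/K$, then (ii) and the trusted part of (iii) hold with a constant depending only on $K$.*

*Proof.* For a unit vector $u$, regularity gives
$$|u^\top\{\nabla\mathcal R(\theta_0+h)-Jh\}|\le K\,\mathbb E|u^\top d|(h^\top d)^2\le C|h|^2 .$$
Thus $\mathcal R$ grows quadratically on a ball of fixed radius. Convexity gives at least linear growth outside that ball, which implies quadratic growth on the bounded set $\Theta$. The margin bound follows from regularity and continuity. ∎

## Appendix B. Technical Results and Proofs

### B.1 A uniform increment bound

**Lemma B.1.** *Let $A$ have diameter at most $r$ in a $p$-dimensional Euclidean space. Let $Y_\theta$ be a function of one observation, continuous in $\theta\in A$, with*
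$$\mathbb E|Y_\theta-Y_{\theta'}|^j\le j!\,\varsigma\,(M|\theta-\theta'|)^j\qquad(j=2,3,\dots).$$
*For $\varepsilon\in(0,1]$ and $t\ge1$, put $D=p\log(3/\varepsilon)+t$. With probability at least $1-e^{-t}$, for all $\theta,\theta'\in A$,*
$$|(P_n-P)(Y_\theta-Y_{\theta'})|\le CM(|\theta-\theta'|+\varepsilon r)\big(\sqrt{\varsigma D/n}+D/n\big).$$

*Proof.* For one pair, Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) bounds the left side by $M|\theta-\theta'|(2\sqrt{\varsigma z/n}+z/n)$ with probability at least $1-2e^{-z}$.

For $i\ge0$, take a $2^{-i}\varepsilon r$-net $A_i\subset A$ with at most $(3\cdot2^i/\varepsilon)^p$ points. Apply Bernstein's inequality to all pairs in $A_i\cup A_{i+1}$ with $z=C(i+1)D$. The failure probabilities sum to at most $e^{-t}$.

Chain $\theta$ and $\theta'$ through their nearest points in successive nets. Their approximations in $A_0$ are within $|\theta-\theta'|+2\varepsilon r$ of each other. Links at level $i$ have length at most $2^{1-i}\varepsilon r$. Since $\sum_i(i+1)2^{-i}<\infty$, summing proves the claim. ∎

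### B.2 Linearization of the signed minimizer

*Proof of Proposition 3.1.* Write $\nu=p/n_*$, $l=\log(e/\nu)$ and $\delta=\sqrt{\nu l}\le1$. Then $\Delta:=\Delta_{n_*}=\delta^{3/2}l^{3/4}$.

The coordinates of $Z_\lambda$ are combinations of centered averages of variables with bounded eighth moments. Hence
$$\big(\mathbb E\sup_{|\lambda|\le K}|Z_\lambda|^8\big)^{1/8}\le C\sqrt\nu.\tag{8}$$
As $\Theta$ is bounded, the linearization error has eighth moment at most $C$. We may therefore assume that $\delta$ is below a small constant. By Hölder's inequality, it suffices to bound the error by $C\Delta$ on an event of probability at least $1-C\nu^6$.

We apply Lemma B.1 a bounded number of times, to the trusted, paired and pool scores. Each time we take $\varepsilon=\nu$ and $t=6l$, so that $D/n_*\le C\delta^2$. The resulting events do not depend on $\lambda$. Put $h=\widehat\theta_\lambda-\theta_0$ and $h^\circ=-J^{-1}Z_\lambda$.

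*Step 1: localization.* The pinball loss is 1-Lipschitz, and $\|q_\theta-q_{\theta'}\|_j\le K\sqrt j\,|\theta-\theta'|$. So the lemma applies to $\ell_\theta$ on $\Theta$ with $\varsigma=1$ and $M=K$. The objective in (1) has expectation $\mathcal R$. Optimality and curvature therefore give
$$|h|^2/K\le C(|h|+\nu)\delta.$$
Applying the lemma to $\xi^\top\theta$ and $\xi^{\dagger\top}\theta$ on the unit ball gives $|Z_\lambda|\le C\delta$. Thus $|h|,|h^\circ|\le C_1\delta$, and in particular $\theta_0+h^\circ\in\Theta$.

*Step 2: the remainder process.* Fix $S'\in\{S,S^\dagger\}$. For $|\theta-\theta_0|\le C_1\delta$, set
$$\chi_\theta=\mathbf 1\{S'\le q_\theta(X)\}-\tau,\qquad Y_\theta=\ell_\theta(X,S')-\chi_{\theta_0}d(X)^\top\theta .$$
Along a segment with unit direction $u$, $Y_\theta$ is absolutely continuous. Its derivative is almost everywhere
$$(\chi_\theta-\chi_{\theta_0})u^\top d+\chi_\theta\,u^\top(\nabla q_\theta-d).\tag{9}$$

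By the moment bounds, $|q_\theta-q_0|\le C\delta\sqrt l$ and $|u^\top d|\le C\sqrt l$ outside an event of probability $2e^{-2l}$. The indicators differ only if $|S'-q_0|\le|q_\theta-q_0|$. The margin bound and Cauchy–Schwarz thus bound the $j$th absolute moment of the first term in (9) by
$$(C\sqrt l)^j\,C\delta\sqrt l+(K\sqrt{2j})^j\sqrt2\,e^{-l}\le j!\,(C'\sqrt l)^j\,\delta\sqrt l .$$
The second term has $j$th absolute moment at most $(Cj\delta)^j$, which obeys a bound of the same form. By Jensen's inequality along the segment, Lemma B.1 applies with $M=C\sqrt l$ and $\varsigma=\delta\sqrt l$. The centered empirical increments of $Y_\theta$ are therefore at most $C(|\theta-\theta'|+\delta^3)\Delta$.

*Step 3: comparison.* Integrating the gradient bound in (ii) and using $Z_\lambda=-Jh^\circ$ gives
$$\mathcal R(\theta_0+h)-\mathcal R(\theta_0+h^\circ)+Z_\lambda^\top(h-h^\circ)\ge\tfrac12(h-h^\circ)^\top J(h-h^\circ)-C\delta^2|h-h^\circ|.$$
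Up to the increments in Step 2, the left side is the difference of the objective (1) at the two points. That difference is nonpositive. Hence $|h-h^\circ|^2\le C\Delta|h-h^\circ|+C\delta^3\Delta$, and so $|h-h^\circ|\le C\Delta$. ∎

### B.3 From learning error to coverage

The next lemma is an $L_4$ version of the deployment derivative of Chen and Li (2026). Their version uses the supremum norm, which need not be small in growing dimension. Write $\mathcal Lg=f_c\{g-\mathbb E(f_cg)/\mathbb Ef_c\}$.

**Lemma B.2.** *Under Assumption A.1(iv), let $\pi(x)=F_x\{q_0(x)+\gamma_0+g(x)+\gamma\}$ have mean $U$. Then*
$$\Big\|\pi-\pi_0-\mathcal Lg-\frac{f_c}{\mathbb Ef_c}(U-\tau)\Big\|_2\le C\{\|g\|_4^2+(U-\tau)^2\}.$$

*Proof.* Take any $z>\|g\|_4+|U-\tau|$. The left side is at most $1+Cz$, so we may assume that $z$ is small. At a shift $\gamma'$, mean coverage equals
$$\tau+\mathbb E(f_cg)+\gamma'\mathbb Ef_c+O(z^2+\gamma'^2),$$
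and it is nondecreasing in $\gamma'$. Evaluating at $\gamma'=\pm Cz$ shows that $|\gamma|\le Cz$. Therefore $\gamma=\{U-\tau-\mathbb E(f_cg)\}/\mathbb Ef_c+O(z^2)$. Regularity gives $\|\pi-\pi_0-f_c(g+\gamma)\|_2\le K\|g+\gamma\|_4^2\le Cz^2$. Substituting for $\gamma$ finishes the proof. ∎

*Proof of Theorem 3.2.* Let $h=\widehat\theta_\lambda-\theta_0$ and $g=q_{\widehat\theta_\lambda}-q_0$. By (i), $\|g\|_4\le C|h|$ and $\|g-d^\top h\|_2\le C|h|^2$. Proposition 3.1 and (8) give $\mathbb E|h|^4\le C(p/n_*)^2$. The Beta law gives $\mathbb E(U-\tau)^4\le C/m^2$. Since $\mathcal L$ is bounded on $L_2$, Lemma B.2 and Proposition 3.1 yield
$$\pi_{\mathcal D,\lambda}-\pi_0=-f_cd_c^\top J^{-1}Z_\lambda+\frac{f_c}{\mathbb Ef_c}(U-\tau)+R,\qquad(\mathbb E\|R\|_2^2)^{1/2}\le C(\Delta_{n_*}+m^{-1}).$$
The first two terms are independent, and the first is centered. Their sum thus has expected squared norm exactly $L(\lambda)+C_{\rm cal}\sigma^2_{m,\tau}$. The triangle inequality gives (3). Centering over $\mathcal D$ does not increase $\mathbb E\|R\|_2^2$, which gives the variance statement. ∎

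*Proof of Proposition 3.3.* Let $X\sim N(0,I_p)$, $q_\theta(x)=\theta^\top x$, and let $\Theta$ be the unit ball. Let $S=S^\dagger$ be independent of $X$, with a smooth symmetric density supported in $[-1.01,1.01]$. Choose this density positive at zero and such that $\Pr(|S|<1)\le\nu$. Lemma A.4 gives Assumption A.1, with $\theta_0=0$ and $L(0)=p/(4n)$.

The vectors $T_i=\operatorname{sign}(S_i)X_i$ are standard Gaussian and independent of $|S_i|$. Up to an additive constant, twice the objective is
$$-\theta^\top\bar T+\frac2n\sum_i(\theta^\top T_i-|S_i|)_+,\tag{10}$$
and $|\bar T|\to\sqrt\nu$ in probability.

Evaluate (10) at $\theta=r\bar T/|\bar T|$ with $r=\{1.2\log(1/\nu)\}^{-1/2}$. Given $\bar T$, the values $\theta^\top T_i$ have the joint law of $r(|\bar T|+G_i-\bar G)$, with $G_i$ independent standard normal. The second term of (10) therefore converges in probability to
$$2\,\mathbb E\{r(\sqrt\nu+G)-|S|\}_+\le2\,\mathbb E\{r(\sqrt\nu+G)-1\}_++C\nu<\nu^{0.55}$$
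for small $\nu$.

At every $\theta$, (10) is at least $-|\theta||\bar T|$. Thus $|\widehat\theta_0|\ge r-2\nu^{0.05}\ge0.99r$ with probability tending to one. Coverage is zero or one wherever $|\widehat\theta_0^\top X+\widehat\gamma|>1.01$. Whatever the value of $\widehat\gamma$, on this event
$$\operatorname{MSCE}\ge\tfrac14\Pr(0.99rG>1.01)\ge\nu^{2/3}$$
for small $\nu$, because $0.6(1.01/0.99)^2<2/3$. ∎

### B.4 The stacked rule

Weighting the pinball loss by $\omega$ is the same as multiplying both scores and features by $\omega$. Under Assumption A.2, $\theta_0$ is stationary for the weighted trusted risk, so Lemma A.4 applies to that risk. Proposition 3.1 with $\lambda=0$ therefore applies to all three weighted fits.

**Lemma B.3 (Oracle inequality).** *Under Assumption A.2, let $\theta_0+\bar h\in\mathcal S$ depend only on the law and the first-step data. For $\varepsilon\in(0,1]$,*
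$$\mathbb E\|\pi_{\mathcal D}-\pi_0\|_2^2\le\{1+C(\varepsilon+\eta_P)\}\,\mathbb E\|fd^\top\bar h\|_2^2+\frac C\varepsilon\mathbb E|\bar h|^4+\frac C{\varepsilon^3m}.$$

*Proof.* Let $\mathcal E(h)$ be the weighted excess risk at $\theta_0+h$. By Lemma A.4 and its proof, $\mathcal E(h)\asymp|h|^2$ on $\Theta-\theta_0$, and $2\mathcal E(h)=\mathbb E\{\omega f(d^\top h)^2\}+O(|h|^3)$. Also $\|fd^\top h\|_2^2\asymp|h|^2$, where the lower bound follows from $h^\top Jh\le\|fd^\top h\|_2\|d^\top h\|_2$. By Cauchy–Schwarz and $|h|^3\le\varepsilon|h|^2+|h|^4/\varepsilon$,
$$\big|2\mathcal E(h)-\|fd^\top h\|_2^2\big|\le C(\varepsilon+\eta_P)|h|^2+C|h|^4/\varepsilon.\tag{11}$$

If $|\bar h|>1/K$, replace the comparator by $\widehat\theta_\omega$. The fourth-power term absorbs this change. We may thus assume that $\bar\theta=\theta_0+\bar h$ lies in $\Theta\cap\mathcal S$. After adjusting $C$, we may also assume that $\varepsilon$ is small.

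Condition on the first step. With $P_m$ the average over the stacking sample, define
$$W(\theta)=|(P_m-P)\,\omega(\ell_\theta-\ell_{\bar\theta})|,\qquad\Xi=\sup_{\theta\in\Theta\cap\mathcal S}\{W(\theta)-\varepsilon|\theta-\bar\theta|^2\}.$$
Let $W_i$ be the supremum of $W$ over the points of $\Theta\cap\mathcal S$ within $r_i=2^i/(\varepsilon\sqrt m)$ of $\bar\theta$. Since $\dim\mathcal S\le6$, integrating the tail in Lemma B.1 gives $(\mathbb EW_i^6)^{1/6}\le Cr_i/\sqrt m$. Moreover,
$$\Xi\le W_0+\sum_{i\ge1}(W_i-\varepsilon r_i^2/4)_+.$$
Using $(z-y)_+\le z^3/y^2$ for $z\ge0$ and $y>0$, the $i$th term has $L_2$ norm at most $C2^{-i}/(\varepsilon m)$. Hence $(\mathbb E\Xi^2)^{1/2}\le C/(\varepsilon m)$.

For $\check h=\check\theta-\theta_0$, optimality gives $\mathcal E(\check h)\le\mathcal E(\bar h)+\varepsilon|\check h-\bar h|^2+\Xi$. Absorbing the middle term by curvature,
$$\mathcal E(\check h)\le(1+C\varepsilon)\mathcal E(\bar h)+2\Xi,\qquad|\check h|^4\le C(|\bar h|^4+\Xi^2).\tag{12}$$

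Finally, apply Lemma B.2 to the score $\omega S$, with $g=\omega d^\top\check h$. Its boundary density $f'=f/\omega$ satisfies $\|f'/\mathbb Ef'-1\|_2\le C\eta_P$. Centering is a contraction in $L_2$, so
$$\|\pi_{\mathcal D}-\pi_0\|_2\le(1+C\eta_P)\|fd^\top\check h\|_2+C|\check h|^2+C|U-\tau|.$$
Square this using $(y+z)^2\le(1+\varepsilon)y^2+2z^2/\varepsilon$. Apply (11) at $\check h$, then (12), then (11) at $\bar h$, and take expectations. ∎

*Proof of Theorem 3.4.* Given the first two steps, the weighted calibration residuals and the test residual are exchangeable. This gives marginal coverage.

Let $\gamma$ attain the minimum defining $B_P$, and take the comparator
$$\theta_0+\bar h=s\widehat\theta_\omega-\lambda\widehat\theta^\dagger_\omega+(1-s+\lambda)\widetilde\theta_\omega+(1-s)\gamma\mathbf e_1 .$$
After linearizing the three fits, $fd^\top\bar h$ becomes
$$(1-s)f(q^\dagger+\gamma-q_0)-P_n(s\psi-\lambda\psi^\dagger)-(1-s+\lambda)\widetilde P_N\psi^\dagger .$$
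The two averages are independent and centered, so the expected squared norm is $L_\omega(s,\lambda)$. Put
$$\Gamma=(1-s)^2B_P^2+(s^2+\lambda^2)p/n+(1-s+\lambda)^2p/N.$$
Proposition 3.1 and (8) give
$$\big(\mathbb E\|fd^\top\bar h\|_2^2\big)^{1/2}\le L_\omega(s,\lambda)^{1/2}+C(|s|+|\lambda|)\Delta_n+C|1-s+\lambda|\Delta_N,\qquad\mathbb E|\bar h|^4\le C\Gamma^2.\tag{13}$$
This holds for $p\le n$. When $s=\lambda=0$, it holds for $p\le N$ without the $\Delta_n$ term.

Bound (5) is trivial if its minimum exceeds one. Otherwise, use Lemma B.3 with $\varepsilon=1$ and with $(s,\lambda)=(1,0)$ or $(0,0)$.

For (6), the minimum is at most $L(0)\le Cp/n$. If it is attained by $L_\omega$, then $\Gamma\le Cp/n$. Lemma B.3, (13) and $\Delta_N\le C\Delta_n$ give the claim.

If it is attained by $L(\lambda)$, put $h=(1-\lambda)\widehat\theta_0+\lambda\widehat\theta_1-\theta_0$. Shift its intercept to obtain $\bar h$ with $fd^\top\bar h=fd_c^\top h$. Because $Z_\lambda$ is affine in $\lambda$, Proposition 3.1 gives
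$$(\mathbb E\|fd^\top\bar h\|_2^2)^{1/2}\le L(\lambda)^{1/2}+C\Delta_n,\qquad \mathbb E|\bar h|^4\le C(p/n)^2.$$
Lemma B.3 again applies. ∎

### B.5 The minimax upper bound

We first record a variational form of (7):
$$\mathcal M=\min_{s,\lambda}\Big\{(1-s)^2B^2+\frac{v(s^2-2\varrho s\lambda+\lambda^2)}n+\frac{v(1-s+\lambda)^2}N\Big\}.\tag{14}$$
Indeed, minimizing over $\lambda$ leaves $(1-s)^2B^2+s^2V_1+\{1-(1-\varrho)s\}^2V_2$, whose minimum is (7). For fixed $\varrho$, rearranging gives
$$\mathcal M=\frac{B^2L^\star+V_1V_2}{B^2+V_1+(1-\varrho)^2V_2}\asymp\min\{B^2,p/n\}+p/N.\tag{15}$$

*Proof of Theorem 3.5(ii).* Let $A=\mathbb E(\omega^2dd^\top)$. By Cauchy–Schwarz and the fourth-moment bound, $J_\omega$, $J_\omega^\dagger$ and $\mathbb E(f^2dd^\top)$ are within $C\eta$ of $A$ in operator norm. The vectors $\omega d\chi$ and $\omega d\chi^\dagger$ have covariance $\tau(1-\tau)A$. Their cross-covariance is within $C\eta$ of $\varrho\tau(1-\tau)A$. Taking traces,
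$$|a_\omega-v|+|b_\omega-\varrho v|+|c_\omega-v|\le C\eta p.\tag{16}$$
Replacing $n$ by $n-2m$ changes (14) by a factor $1+o(1)$. By passing to subsequences, it suffices to treat two cases.

Suppose $p/n\to0$, and use the minimizer of (14). Since $s^2-2\varrho s\lambda+\lambda^2\ge(1-\varrho)(s^2+\lambda^2)$, we have $\Gamma\le C\mathcal M$. By (16), $L_\omega(s,\lambda)\le\{1+C\eta+o(1)\}\mathcal M$. The remainders in (13) are $o(\sqrt\Gamma)$.

Suppose instead that $p/n$ is bounded away from zero. By (15), $B\to0$ and $p/N\to0$, so $n/N\to0$ and $\mathcal M\sim B^2+v/N$. The same conclusions then hold with $(s,\lambda)=(0,0)$.

In both cases, apply Lemma B.3 with $\varepsilon\to0$ so slowly that $\mathcal M/\varepsilon\to0$ and $\varepsilon^3m\mathcal M\to\infty$. All bounds are uniform over the class. ∎

### B.6 The minimax lower bound

We use the van Trees inequality (Gill and Levit, 1995). Consider a smooth family with Fisher information $\mathcal I$, and a smooth compactly supported prior with finite Fisher information $\mathcal I_0$. Then the Bayes mean squared error matrix of any estimator is at least $(\mathbb E\mathcal I+\mathcal I_0)^{-1}$.

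*Proof of Theorem 3.5(i).* Fix a small $\varepsilon>0$ and write $v_0=\tau(1-\tau)$. Let $R$ be the $2\times2$ correlation matrix with off-diagonal entry $\varrho$. Since $\mathcal M\le v/n$ and $n\mathcal M\to\infty$, we have $p\to\infty$.

*Step 1: a least favorable pair of scores.* Let $\varphi$ be the logistic density with $\tau$-quantile zero and $\varphi(0)=1$. For small $w>0$, set
$$z(y)=\{1+e^{(y-y_w)/w}\}^{-1}-\tau,$$
with $y_w$ chosen so that $\int z\varphi=0$. Both $\sigma_w^2=\int z^2\varphi$ and $\kappa_w=\int_{-\infty}^0z\varphi$ tend to $v_0$ as $w\to0$. Let $R_w$ be the correlation matrix with off-diagonal entry $\varrho\sigma_w^2/v_0$.

For small $\beta\in\mathbb R^2$ and $\alpha=R_w^{-1}\beta$, consider
$$\varphi(y)\varphi(y^\dagger)\Big\{1+\frac{\varrho}{v_0}z(y)z(y^\dagger)\Big\}\{1+\alpha_1z(y)+\alpha_2z(y^\dagger)\}.\tag{17}$$
The first brace is at least $1-\varrho$. Integration shows that (17) is a density with marginals $\varphi(1+\beta_1z)$ and $\varphi(1+\beta_2z)$. Let $Q(t)$ be the $\tau$-quantile of $\varphi(1+tz)$. It is smooth near zero, with $Q(0)=0$ and $Q'(0)=-\kappa_w$.

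Given $(u_1,u_2)\in\mathbb R^2$, set $\beta_i=-w^2\tanh(u_i/w^2)/\kappa_w$, and translate coordinate $i$ of (17) by $u_i-Q(\beta_i)$. The resulting law has the following properties, uniformly in $(u_1,u_2)$.

- Marginal $i$ depends only on $u_i$ and has $\tau$-quantile exactly $u_i$.
- Each marginal density equals $1+O(w^2)$ at its quantile. It is bounded and Lipschitz with constants depending only on $\tau$, because $|\beta_i|\le Cw^2$ and $|z'|\le1/w$.
- The two boundary indicators have correlation $\varrho\kappa_w^2/v_0^2+O(w^2)$.

For fixed $w$, the likelihood scores in $(u_1,u_2)$ are bounded and continuous. So is the Fisher information. At the origin the translations have zero derivative, and the score is $-\kappa_w^{-1}R_w^{-1}(z(y),z(y^\dagger))^\top$. The information there is $\sigma_w^2\kappa_w^{-2}R_w^{-1}$ for the pair and $\sigma_w^2\kappa_w^{-2}$ for the second marginal. These tend to $R^{-1}/v_0$ and $1/v_0$ as $w\to0$. Fix $w$ sufficiently small in terms of $\varepsilon$ and $\eta$.

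*Step 2: the prior.* Let $\widetilde d=A^{-1/2}\omega d$, which is isotropic and sub-Gaussian. Given $X$, let $(\omega S,\omega S^\dagger)$ have the law of Step 1 with $u_1=\vartheta^\top\widetilde d(X)$ and $u_2=\vartheta^{\dagger\top}\widetilde d(X)$. Both conditional quantiles are then exactly linear in $d$.

Put $B'=\min\{B,\sqrt{V_1/\varepsilon}\}$. By (7), $\mathcal M(B')\ge(1-\varepsilon)\mathcal M$. Take a smooth, symmetric, compactly supported density with variance one and Fisher information at most $1+\varepsilon$, obtained by smoothly truncating and rescaling a Gaussian. Let $\zeta,\zeta'\in\mathbb R^p$ have independent coordinates with this density, and set
$$\vartheta^\dagger=\frac{\zeta'}{\sqrt{\varepsilon N}},\qquad\vartheta=\vartheta^\dagger+(1-\varepsilon)\frac{B'\zeta}{\sqrt p}.$$
By (15), both vectors lie in a ball of radius $r$ around the origin, with $r^2\le C_\varepsilon\mathcal M\to0$.

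The event $E=\{|\vartheta-\vartheta^\dagger|\le(1-\varepsilon/2)B\}$ has probability tending to one by the law of large numbers. On $E$, we have $B_P\le(1+Cw^2)|\vartheta-\vartheta^\dagger|\le B$. Step 1 and Lemma A.4 give the other class conditions. Thus, for large $n$, every law indexed by $E$ belongs to $\mathcal P(B,\varrho,\eta)$.

*Step 3: from coverage to estimation.* For some $y_0=y_0(\varepsilon)>0$, the conditional density of $\omega S$ is at least $1-\varepsilon$ within $2y_0$ of $u_1$. Given any rule $\widehat t$, let $\widehat u$ be $\omega\widehat t$ clipped to $[-y_0,y_0]$.

Where $|u_1|\le y_0$, monotonicity gives $|\pi_{\mathcal D}-\tau|\ge(1-\varepsilon)|\widehat u-u_1|$. Elsewhere, $(\widehat u-u_1)^2\le4u_1^4/y_0^2$. Let $\widehat\vartheta$ be the projection of $\mathbb E_X(\widetilde d\,\widehat u)$ onto the ball of radius $r$. Bessel's inequality gives
$$\operatorname{MSCE}\ge(1-\varepsilon)^2|\widehat\vartheta-\vartheta|^2-C_\varepsilon r^4.$$
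Since $|\widehat\vartheta-\vartheta|^2\le4r^2$ and $\Pr(E^c)\to0$, averaging over the prior on $E$ yields
$$\sup_{\mathcal P(B,\varrho,\eta)}\mathbb E\operatorname{MSCE}\ge(1-\varepsilon)^2\,\mathbb E|\widehat\vartheta-\vartheta|^2-o(\mathcal M),\tag{18}$$
where the expectation on the right is over the full prior and the data.

*Step 4: information.* Apply van Trees to each pair $(\vartheta_j,\vartheta_j^\dagger)$, treating the other coordinates as observed. The information in one observation is the mean of $\widetilde d_j(X)^2$ times the information from Step 1 at $(u_1,u_2)$.

Here $\mathbb E\widetilde d_j^2=1$ and $\mathbb E\widetilde d_j^4\le C$. Also $(u_1,u_2)\to0$ in probability, uniformly over the prior's support. By boundedness and continuity, the mean converges to the information at the origin, uniformly in $j$. Adding the prior information, the total is eventually at most $(1+C\varepsilon)pH$, where
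$$H=\frac nvR^{-1}+\frac Nv\begin{pmatrix}0&0\\0&1\end{pmatrix}+\frac1{B'^2}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
Summing over $j$ gives $\mathbb E|\widehat\vartheta-\vartheta|^2\ge(H^{-1})_{11}/(1+C\varepsilon)$.

To identify this entry, note that $H$ is the information for $(\mu,\mu^\dagger)$ in three independent Gaussian observations:

- a pair $(y_1,y_2)$ with mean $(\mu,\mu^\dagger)$ and covariance $vR/n$;
- $y_3$ with mean $\mu^\dagger$ and variance $v/N$;
- $y_4$ with mean $\mu-\mu^\dagger$ and variance $B'^2$.

The linear unbiased estimators of $\mu$ are $sy_1-\lambda y_2+(1-s+\lambda)y_3+(1-s)y_4$. Their variances are the objective in (14) with $B'$ in place of $B$. By the Gauss–Markov theorem, $(H^{-1})_{11}=\mathcal M(B')\ge(1-\varepsilon)\mathcal M$. Substitute into (18) and let $\varepsilon\downarrow0$. ∎
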